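# Exact Rates for Median Posterior Inference in Gaussian Process Regression with Exposure Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of environmental mixtures often combine a very large cohort with many candidate exposures, few of which affect health. Sonabend-W et al. (2024) fit a Gaussian process model on $K$ subsets of the $n$ observations and take the geometric median of the posteriors. Their convergence theorem omits the slab-and-spike prior that selects exposures. We determine the exact rate of the median posterior, with and without selection, over Hölder and analytic classes. Let $m=n/K$, let $q$ be the number of exposures, and let $\epsilon(N)$ be the minimax rate from $N$ observations when the active exposures are known. The rate is $\epsilon(m/\log m)+\sqrt{\log q/m}$. The upper bound holds for every exposure distribution, has a sub-Gaussian deviation term, and improves each case of the earlier theorem. We then show that choosing the hyperparameters after aggregation gives the full-sample minimax rate $\epsilon(n)+\sqrt{\log q/n}$. This holds adaptively, for polynomially many splits, and even when no single subset permits consistent estimation.

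## 1 Introduction

Registry studies of air pollution follow hundreds of thousands of people, each exposed to many correlated pollutants. The analyst wants to know which exposures matter and how they act jointly. Bayesian kernel machine regression (Bobb et al., 2015) answers both questions with a Gaussian process and a slab-and-spike prior, at a cost cubic in the sample size. Sonabend-W et al. (2024) made it scalable by splitting the data and taking the median of the subset posteriors. Their main theorem combines the contraction rates of van der Vaart and van Zanten (2009) with the median bound of Minsker et al. (2017). It gives upper bounds for a fixed number of exposures without selection, and they leave the distributed slab-and-spike model as an open problem.

More is known when the data are not split. Bhattacharya et al. (2014) and Yang and Tokdar (2015) showed that rescaled Gaussian processes adapt to the number of active variables up to logarithmic factors, and Jiang and Tokdar (2021) proved selection consistency. Van der Vaart and van Zanten (2009) conjectured that their prior must lose some logarithmic factor. Castillo et al. (2014) identified such a factor for heat kernel priors and functions of finite smoothness, and our Hölder exponent agrees with theirs. Hadji and Szabó (2021) studied a related sequence model.

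For split data, the geometric median was applied to Gaussian processes by Guhaniyogi and Banerjee (2018). Averaging unadjusted subset posteriors is suboptimal, while adjusted versions are optimal when the smoothness is known (Szabó and van Zanten, 2019; Hadji et al., 2022). Adaptation to finite smoothness has been achieved by spatial splitting (Szabó et al., 2023) and, in the white noise model, by two rounds of communication (Kal et al., 2025). These results do not cover variable selection or adaptation over analytic classes.

We give matching upper and lower bounds for the median posterior with exposure selection, allowing confounders, an unknown error variance and a growing number of exposures. The bounds show what is lost when each subset chooses its own exposures and bandwidths. We then remove this loss by making the choice after aggregation. The main new tool is a spectral inequality for the Gaussian kernel that holds for every configuration of design points.

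## 2 Method

### 2.1 Semi-parametric Regression

We observe $n$ independent copies of $(Y,W)$, where $W=(X,Z)\sim G$ and
$$Y=f_0(W)+e,\qquad f_0(x,z)=x^\top\beta^0+h_0(z),\qquad e\sim N(0,\sigma_0^2).$$
The error is independent of $W$. The confounders $X$ lie in a bounded subset of $\mathbb R^p$, with $p\ge0$ fixed, and the exposures $Z$ lie in $[0,1]^q$. The function $h_0$ depends only on an unknown set $\eta_0$ of $d$ exposures. We assume $1\le d\le\bar s\le q$ for a fixed $\bar s$, while $q$ may grow with $n$.

### 2.2 Prior Specification

Given $a\in[0,\infty)^q$, the function $h$ is a centered Gaussian process with kernel
$$k_a(z,z')=\exp\Big\{-\sum_j a_j^2(z_j-z_j')^2\Big\}.$$
We consider two priors on $a$, both built from a fixed Gamma distribution.

* **Isotropic.** Here $q=d=\bar s$, all the $a_j$ equal $A$, and $A^q$ is Gamma distributed. This is the prior in the theorem of Sonabend-W et al. (2024).
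* **Slab-and-spike.** A size $s$ is drawn from a fixed distribution with support $\{0,\dots,\bar s\}$, and $\eta$ is a uniformly chosen set of $s$ exposures. The variables $a_j^s$, $j\in\eta$, are independent and Gamma distributed, and $a_j=0$ for $j\notin\eta$.

Independently, $\beta\sim N(0,I_p)$. The error scale is either known or has a prior density that is supported and bounded away from zero on an interval $[\sigma_-,\sigma_+]\subset(0,\infty)$ containing $\sigma_0$. We write $\pi$ for the prior on $\xi=(a,\sigma)$.

### 2.3 Estimation

For a subset of size $m$, let $\Gamma_a=(k_a(Z_i,Z_l))_{i,l}$ and $M_a=\Gamma_a+(X_i^\top X_l)_{i,l}$. Define
$$R_\xi=(M_a+\sigma^2I)^{-1},\qquad S_\xi=M_aR_\xi,\qquad L_\xi=\log\det(I+M_a/\sigma^2).$$
Given $\xi$, the response vector $Y$ has marginal law $N(0,R_\xi^{-1})$, and the posterior of $f$ is Gaussian with fitted values $S_\xi Y$.

### 2.4 Median Posteriors via Sub-sampling

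Split the sample at random into $K$ subsets of size $m=n/K$, with posteriors $\Pi_1,\dots,\Pi_K$. The sketching matrices of Sonabend-W et al. (2024) multiply signal and noise by the same factor, so they lead to these ordinary subset posteriors.

For $\theta=(f,\sigma)$, let $p_\theta(w,y)=\phi_\sigma(y-f(w))$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Let $p_0$ be the true density and $\delta_0$ the point mass at the true parameter. Put $\mathbb L=L^2(G\otimes dy)$. The kernel $\langle p_\theta,p_{\theta'}\rangle_{\mathbb L}$ used by those authors gives the distance and the median
$$\|\Pi-\Pi'\|_{\mathcal F}=\Big\|\int p_\theta\,d(\Pi-\Pi')\Big\|_{\mathbb L},\qquad \hat\Pi\in\arg\min_\Pi\sum_{k=1}^K\|\Pi-\Pi_k\|_{\mathcal F}.\tag{1}$$
A geometric median in a Hilbert space lies in the convex hull of its inputs, so we take $\hat\Pi$ to be a mixture of the $\Pi_k$.

Algorithm 1 instead aggregates first and selects afterwards. It uses a separate validation sample of size $n$; setting aside half of the data for this purpose changes only constants. Let $\Sigma=\{\sigma_0\}$ if the error scale is known, and otherwise let $\Sigma$ be a grid of mesh $n^{-1/2}$ in $[\sigma_-,\sigma_+]$.

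> **Algorithm 1. Median Posterior with Pooled Selection.**
>
> 1. List the candidates $(\eta,b,\sigma)$ with $1\le|\eta|\le\bar s$, $b\in\{1,2,4,\dots\}\cap[1,n]$ and $\sigma\in\Sigma$. Set $a_j=b\,1\{j\in\eta\}$.
> 2. For each candidate and subset, compute the Gaussian posterior with error scale $\sigma$ and prior covariance $K\{x^\top x'+k_a(z,z')\}$. Denote its mean by $\hat f_k$.
> 3. For each candidate, combine the $K$ posteriors by one of two rules.
>    * Rule (a): take the median (1).
>    * Rule (b): take the law of $\operatorname{med}(\hat f_1,\dots,\hat f_K)+K^{-1}\sum_k(f_k-\hat f_k)$. Here the $f_k$ are independent posterior draws and med is the geometric median in $L^2(G)$.
> 4. Let $\hat p$ be the average of $p_\theta$ under the combined posterior. Return the combined posterior $\tilde\Pi$, and its exposure set $\hat\eta$, that minimize the validation score
> $$\frac1n\sum_{i=1}^n\Big\{\int\hat p(W_i',y)^2dy-2\hat p(W_i',Y_i')\Big\}+\frac{\lambda|\eta|\log(eq)}n.$$

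The inflation of the prior by $K$ comes from consensus Monte Carlo (Scott et al., 2016).

## 3 Theoretical Results

We assume that $\beta^0$ lies in a fixed bounded set. As a function of its active exposures, $h_0$ lies in a fixed ball $\mathcal B$, centered at zero, of one of two spaces. The first is the Hölder space $C^\alpha[0,1]^d$, $\alpha>0$. The second consists of the restrictions to the cube of
$$\mathcal A^{\gamma,r}(\mathbb R^d)=\Big\{h:\int e^{\gamma|\omega|^r}|\hat h(\omega)|^2d\omega<\infty\Big\},\qquad\gamma,r>0,$$
where $\hat h$ is the Fourier transform. We call these the analytic classes. Define
$$\epsilon(N)=\sqrt{\frac{J_N^d}{N}},\qquad J_N=\begin{cases}N^{1/(2\alpha+d)}&\text{for }C^\alpha,\\ (\log N)^{1/r}&\text{for }\mathcal A^{\gamma,r},\ r\le1,\\ \log N/\log\log N&\text{for }\mathcal A^{\gamma,r},\ r>1.\end{cases}$$
Under a uniform design, no estimator based on $n$ observations has a worst-case rate better than $\epsilon(n)+\min\{1,\sqrt{\log q/n}\}$; see the end of Section B.

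Write $\ell=\log m$. Constants may depend on the fixed quantities above, but not on $n$, $K$ or $q$.

**Theorem 1.** *For either prior there are constants $C$ and $m_0$, not depending on $G$, with the following property. Let $K\ge1$, $m\ge m_0$ and $\delta\in(0,1)$ satisfy $\log q+K^{-1}\log(1/\delta)\le m/\ell^{\bar s+1}$. Then for every $h_0\in\mathcal B$, with probability at least $1-\delta$,*
$$\|\hat\Pi-\delta_0\|_{\mathcal F}\le C\left\{\epsilon\Big(\frac m{\log m}\Big)+\sqrt{\frac{\log q}m}+\sqrt{\frac{\log(1/\delta)}n}\right\}.$$
*The bound remains valid if up to $K/8$ subset posteriors are replaced by arbitrary probability measures on the parameter space.*

The printed bound of Sonabend-W et al. (2024) is expressed through $n/\delta$ and tends to zero with $\delta$ even for fixed $n$. We therefore compare with the version established in their proof, which has the subset size $m$ in the rate and failure probability $1.27^{-K}$. For the isotropic prior the rates are as follows.

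| Class | Earlier rate | Theorem 1 |
|---|---|---|
| $C^\alpha$ | $m^{-\frac\alpha{2\alpha+q}}\ell^{\frac\alpha{2\alpha+q}+\frac12}$ | $m^{-\frac\alpha{2\alpha+q}}\ell^{\frac\alpha{2\alpha+q}}$ |
| $r\le1$ | $m^{-1/2}\ell^{q+1+\frac q{2r}}$ | $m^{-1/2}\ell^{\frac12+\frac q{2r}}$ |
| $1<r<2$ | $m^{-1/2}\ell^{q+1+\frac q{2r}}$ | $m^{-1/2}\ell^{\frac{q+1}2}(\log\ell)^{-q/2}$ |
| $r\ge2$ | $m^{-1/2}\ell^{q+1}$ | $m^{-1/2}\ell^{\frac{q+1}2}(\log\ell)^{-q/2}$ |

The rate thus stops improving once $r>1$, rather than at $r=2$. Under the slab-and-spike prior, $d$ replaces $q$ in the last column, which is a polynomial gain for Hölder functions.

The first two terms of Theorem 1 cannot be improved. To state this, define the effect size $\Delta_j$ as the distance in $\mathbb L$ from $p_0$ to the functions that do not depend on $z_j$.

**Theorem 2.** *Let $p=0$ and let $Z$ be uniform on $[0,1]^q$. Suppose that $m\to\infty$, $K$ is bounded by a fixed power of $m$, and $\log q\le m/\ell^{\bar s+1}$.*

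*(i) For either prior and each class, there are $c>0$ and a sequence $h_0\in\mathcal B$ such that, with probability tending to one,*
$$\|\hat\Pi-\delta_0\|_{\mathcal F}\ge c\left\{\epsilon\Big(\frac m{\log m}\Big)+\sqrt{\frac{\log q}m}\right\}.$$

*(ii) For the slab-and-spike prior with $\log q/\ell\to\infty$, there is a sequence $h_0\in\mathcal B$ with $\Delta_1\asymp\sqrt{K\log q/n}$ for which $\hat\Pi(1\in\eta)\le q^{-1/8}$ with probability tending to one.*

The median posterior therefore behaves like an optimal estimator with $n/(K\log m)$ observations for smoothing and $n/K$ observations for selection. Algorithm 1 recovers the full sample for both tasks under a design condition.

**Assumption 1.** The active exposures $Z_{\eta_0}$ have a density bounded below by a positive constant on $[0,1]^d$. If $p\ge1$, the eigenvalues of $E\operatorname{Var}(X\mid Z_{\eta_0})$ are bounded below by a positive constant.

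**Theorem 3.** *Suppose that Assumption 1 holds and $K\epsilon(n)^2\le n^{-c}$ for some $c>0$. Fix $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on $\bar s$ and the lower bound on the error scale. Then, uniformly over $h_0\in\mathcal B$,*
$$\|\tilde\Pi-\delta_0\|_{\mathcal F}=O_P\left(\epsilon(n)+\sqrt{\frac{\log(q|\Sigma|)}n}+u_n\right),$$
*where $u_n=K\epsilon(n)^2(\log n)^{d+1}$ for rule (a) and $u_n=0$ for rule (b).*

*If also $n\{\epsilon(n)+u_n\}^2+\log n=o(\log q)$ and $\min_{j\in\eta_0}n\Delta_j^2/\log q\to\infty$, then $P(\hat\eta=\eta_0)\to1$.*

The factor $|\Sigma|$ can affect the rate only when $\sigma_0$ is unknown, $d=1$ and $r>1$. In all other cases rule (b) attains the minimax rate with no logarithmic loss, without knowledge of the class or of $\eta_0$. It allows $K=n^t$ for every $t<2\alpha/(2\alpha+d)$ in the Hölder case and every $t<1$ in the analytic case.

Rule (a) attains the same rate when $K\le\epsilon(n)^{-1}(\log n)^{-d-1}$. For analytic functions this is, up to logarithms, the choice $K=\sqrt n$ recommended by Sonabend-W et al. (2024).

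Compared with Theorem 2(ii), the effect size needed for selection falls by a factor of order $\sqrt K$. Theorem 3 also covers $m\ll\log q\ll n$, where no estimator based on one subset is uniformly consistent. All proofs are in the supplementary materials.

## 4 Discussion

The median of ordinary subset posteriors adapts to smoothness and sparsity and tolerates corrupted subsets, but its accuracy is determined by the subset size. The extra logarithm arises because the marginal likelihood charges about $\log m$ for each fitted degree of freedom. Inflating the subset priors and selecting after aggregation avoids both losses.

Several restrictions remain. We use a proper prior for $\beta$, a compact range for $\sigma$, a bounded model size and a slab whose tail depends on that size. These choices differ from the default implementation of kernel machine regression. The distance (1) compares predictive densities and involves $G$, as does rule (b). Algorithm 1 inverts only $m\times m$ matrices, but it enumerates about $q^{\bar s}$ exposure sets, and we do not claim that its validation step is robust to corruption. Coverage of credible sets is not addressed.

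---

# Supplementary Materials

Throughout, $m$ is large and $\lesssim$ hides constants. We write $\|\cdot\|_2$ for the $L^2(G)$ norm, $\|\cdot\|_m$ for the empirical norm of a subset, and $\|\cdot\|_a$ for the norm of the reproducing kernel Hilbert space (RKHS) of $k_a$.

## A Proof of Theorem 1

We use three known results.

**Fact 1** (Laurent and Massart, 2000, Lemma 1). If $g$ is a standard Gaussian vector and $A\succeq0$, then $|g^\top Ag-\operatorname{tr}A|\le2\sqrt{x\operatorname{tr}A^2}+2\|A\|x$ with probability at least $1-2e^{-x}$.

**Fact 2** (a consequence of Tropp, 2012, Theorem 1.1). Suppose $\|g\|_\infty^2\le D\|g\|_2^2$ on a finite-dimensional function space $V$. Then $\frac12\|g\|_2^2\le\|g\|_m^2\le\frac32\|g\|_2^2$ for all $g\in V$, with probability at least $1-2\dim(V)e^{-m/(10D)}$.

**Fact 3** (the inequalities of Markov, Nikolskii and Chebyshev). Let $P$ be a polynomial of degree at most $\nu\ge1$ with $\sup|P|=1$ on an interval. Then $|P|\ge1/2$ on a fraction at least $1/(4\nu^2)$ of the interval, and the average of $P^2$ is at least $(\nu+1)^{-2}$. On the concentric interval $x\ge1$ times as long, $|P|\le(2x)^\nu$.

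Define $J(0)=1$, $J(b)=1+\ell/\log(e\ell/b^2)$ for $0<b<\sqrt\ell$, and $J(b)=b\sqrt\ell$ for $b\ge\sqrt\ell$. Our first lemma bounds effective dimension through approximation, a standard approach; compare Avron et al. (2017) and Janz et al. (2026).

**Lemma 1.** *Fix $H\ge2$. For each $b\ge0$ there are integers $I_b$ and $\nu_b\lesssim\ell$, with $I_b\nu_b\lesssim J(b)$, such that the following holds. Let $\mathcal V_b$ consist of all functions that are polynomials of degree below $\nu_b$ on each of $I_b$ equal subintervals of $[0,1]$. Suppose $a_j\le b_j$ for all $j$, and at most $\bar s$ of the $a_j$ are nonzero.*

*Then the process with kernel $k_a$ is a sum $P+\rho$ of jointly Gaussian processes, with $P\in\bigotimes_j\mathcal V_{b_j}$ and $\sup_z\operatorname{Var}\rho(z)\lesssim m^{-2H}$. Every $g$ in its RKHS is uniformly within $Cm^{-H}\|g\|_a$ of that space. In particular,*
$$\operatorname{tr}S_\xi\lesssim\prod_jJ(a_j),\qquad L_\xi\lesssim\ell\prod_jJ(a_j).\tag{2}$$

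*Proof.* In one dimension, $k_a$ has the feature map $z\mapsto e^{i\omega z}\in L^2(\mu_a)$, where $\mu_a=N(0,2a^2)$. For $b=0$ take $I_b=\nu_b=1$. Otherwise put $I_b=\lceil b/\sqrt\ell\rceil$ and $b'=b/I_b$, and expand the feature map by Taylor's formula on each subinterval. With $\nu$ terms, the squared norm of the remainder is at most
$$\frac{E|\omega/I_b|^{2\nu}}{(\nu!)^2}\le\frac{(4b'^2)^\nu}{\nu!}\le\Big(\frac{4eb'^2}{\nu}\Big)^\nu.$$
Let $x=\ell/b'^2\ge1$ and $\nu_b=\lceil C\ell/\log(ex)\rceil$. Since $\log(ex)\le2\sqrt x$, for large $C$ the last bound is at most $(ex)^{-\nu_b/2}\le m^{-2H}$. Taking tensor products of the feature maps gives both approximation claims.

Consequently $M_a$ is dominated by a matrix of rank $\lesssim\prod_jJ(a_j)$ plus a matrix of trace $O(m^{1-2H})$. Together with $\|M_a\|\lesssim m$, this gives (2). ∎

The next lemma shows that, for any design, the small eigenvalues cannot carry much more of the trace than the large ones. It contains no logarithm, which is what makes the final rate sharp.

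**Lemma 2.** *If at most $\bar s$ of the $a_j$ are nonzero, then for every set of design points,*
$$\operatorname{tr}S_\xi\lesssim\operatorname{tr}S_\xi^2+\prod_j(1+a_j).$$

*Proof.* For $A\succeq0$ with eigenvalues $x_i$, let $T(A)=\sum_i\min(x_i,1)$ and $N(A)=\#\{i:x_i>1\}$. By Weyl's inequalities,
$$T(A)=\min\{\operatorname{rank}A_1+\operatorname{tr}A_2:\ A\preceq A_1+A_2,\ A_1,A_2\succeq0\}.$$
Hence $T$ is monotone and subadditive. Also $T(cA)\le cT(A)+N(A)$ for $c>0$, and $T(DAD^*)\le T(A)$ for every contraction $D$.

Consider first one coordinate with bandwidth $a>0$. Let $\kappa=8^{-\bar s}/2$, and define $R_0$ by $e^{-R_0^2/4}=\kappa$. Write $e^{i\omega z}=P_z(\omega)+\rho_z(\omega)$, where $P_z$ is the Taylor polynomial at $z=0$ with $\nu$ terms, multiplied by $1\{|\omega|\le R_0a\}$. We claim that for some $\nu\lesssim1+a$,
$$\operatorname{Gram}(\rho)\preceq\kappa\sum_{l=1}^3D_l\Gamma_aD_l^*,\tag{3}$$
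where the $D_l$ are diagonal contractions.

On $\{\pm\omega>R_0a\}$, the density of $\mu_a$ is at most $\kappa$ times its translate by $\pm R_0a$. This gives two terms of (3), with diagonal entries $e^{\pm iR_0az_i}$.

On $\{|\omega|\le R_0a\}$, Taylor's formula gives $\rho_z(\omega)=(i\omega z)^\nu E[e^{iU\omega z}]/\nu!$, where $U$ has density $\nu(1-u)^{\nu-1}\le\nu$ on $[0,1]$. By Jensen's inequality and the substitution $x=u\omega$, for any coefficients $c_i$,
$$\Big|\sum_ic_i\rho_{z_i}(\omega)\Big|^2\le\frac{\nu(R_0a)^{2\nu-1}}{(\nu!)^2}\int_{|x|\le R_0a}\Big|\sum_ic_iz_i^\nu e^{ixz_i}\Big|^2dx.$$
On this range $dx\le\sqrt{4\pi}\,a\kappa^{-1}\mu_a(dx)$. The resulting factor $C\nu(R_0a)^{2\nu}/(\nu!)^2$ is at most $\kappa$ once $\nu$ exceeds both $e^2R_0a$ and a large constant. This gives the third term of (3), with diagonal entries $z_i^\nu$.

Now let $s\le\bar s$ bandwidths be nonzero, and let $\varphi_j=P_j+\rho_j$ be the corresponding feature maps. Expanding $\bigotimes_jP_j=\bigotimes_j(\varphi_j-\rho_j)$ expresses $\bigotimes_j\varphi_j$ as $\bigotimes_jP_j$ plus $2^s-1$ signed products. In each product every factor is $\varphi_j$ or $\rho_j$, and at least one is $\rho_j$.

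The Gram matrix of a sum of $2^s$ features is dominated by $2^s$ times the sum of their Gram matrices. By (3) and the Schur product theorem, $\Gamma_a$ is therefore dominated by a matrix of rank $\lesssim\prod_j(1+a_j)$ plus at most $4^s$ matrices $2^s\kappa D\Gamma_aD^*$, with $D$ a contraction. Thus
$$T(\Gamma_a)\le C\prod_j(1+a_j)+8^s\kappa\,T(\Gamma_a)+4^sN(\Gamma_a).$$
The middle term is at most $T(\Gamma_a)/2$. Finally, $\operatorname{tr}S_\xi\lesssim p+T(\Gamma_a)$ and $N(\Gamma_a)\le N(M_a)\lesssim\operatorname{tr}S_\xi^2$. ∎

The following lemma refines Lemmas 4.3 and 4.4 of van der Vaart and van Zanten (2009).

**Lemma 3.** *Let $\log N\asymp\ell$. There is $b_N\ge1$, with $b_N+J(2b_N)\lesssim J_N$, such that the following holds. If $a_j\in[b_N,2b_N]$ on $\eta_0$ and $a_j=0$ elsewhere, then for each $h_0\in\mathcal B$ some $g$ satisfies*
$$\|g-h_0\|_\infty\lesssim\epsilon(N),\qquad\|g\|_a^2\lesssim b_N^d.$$

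*Proof.* The spectral representation gives $\|g\|_a^2\lesssim b_N^d\int|\hat g(\omega)|^2e^{|\omega|^2/(4b_N^2)}d\omega$.

In the Hölder case, extend $h_0$ to a compactly supported Hölder function. Its Littlewood–Paley pieces $h^{(i)}$, $i\ge0$, have spectrum in $\{|\omega|\le2^{i+1}\}$, and their uniform and $L^2(\mathbb R^d)$ norms are $O(2^{-i\alpha})$. Take $g=\sum_{2^i\le J_N}h^{(i)}$ and $b_N=C_1J_N/\sqrt\ell$. The error is $O(J_N^{-\alpha})=O(\epsilon(N))$. Splitting the sum at $2^i=b_N$ gives
$$b_N^{-d/2}\|g\|_a\lesssim\sum_{2^i\le J_N}2^{-i\alpha}e^{4^i/(2b_N^2)}\lesssim1+b_N^{-\alpha}m^{1/(2C_1^2)}.$$
This is bounded for large $C_1$, because $b_N$ exceeds a fixed positive power of $m$.

In the analytic case we may assume $r\le2$, since the classes are nested. Obtain $g$ by truncating $\hat h_0$ at radius $(C\ell)^{1/r}$. For large $C$, the Cauchy–Schwarz inequality bounds the error by $O(N^{-1/2})$. Take $b_N=C'\ell^{1/r-1/2}$, with $C'$ so large that $|\omega|^2/(4b_N^2)\le\gamma|\omega|^r$ within that radius. Then $\|g\|_a^2\lesssim b_N^d$.

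In each case the bound on $J(2b_N)$ follows from its definition. ∎

We now study one subset. Let $F$ be the vector of values of $f_0$, and let $e=Y-F$. Define
$$B_\xi=F^\top R_\xi F=\min_{\beta,g}\Big\{|\beta|^2+\|g\|_a^2+\frac m{\sigma^2}\|x^\top\beta+g-f_0\|_m^2\Big\},$$
$$\mathcal E_\xi=L_\xi+B_\xi+m(\sigma-\sigma_0)^2.$$
Let $\psi^2(\theta)=1-\int\sqrt{p_\theta p_0}$ be the squared Hellinger distance. The proof below analyzes the marginal likelihood directly, in the spirit of Sniekers and van der Vaart (2015). Its last step is the information inequality of Zhang (2006).

**Proposition 1.** *Let $\|f_0\|_\infty\lesssim1$ and $\ell+\log q\le t\le m/\ell^{\bar s}$. Outside an event of probability $Ce^{-t}$, the condition $\pi(\mathcal E_\xi\le t)\ge e^{-t}$ implies*
$$\Pi_k(\mathcal E_\xi>Ct)\le e^{-t},\qquad\int\psi^2\,d\Pi_k\le Ct/m.$$

*Proof.* Drop the subscript $\xi$ and put $\Phi=L-\operatorname{tr}S$. Since $-\log(1-x)-x\ge x^2/2$ on $[0,1)$, we have $\operatorname{tr}S^2\le2\Phi$.

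*Step 1: noise bounds.* With probability $1-Ce^{-t}$, simultaneously for all $\xi$ in the support of $\pi$ with $\max_ja_j\le m$,
$$\big||e|^2-m\sigma_0^2\big|\lesssim\sqrt{mt},\qquad|F^\top Re|\lesssim\sqrt{tB}+1,\qquad|e^\top Se-\sigma_0^2\operatorname{tr}S|\lesssim\sqrt{t\Phi}+t.\tag{4}$$
To see this, condition on the design. Apply Fact 1 and the Gaussian tail bound on a net of mesh $m^{-C}$ in $\xi$, using $F^\top R^2F\lesssim B$. The net has at most $(qm)^{C'}\le e^{C't}$ points. When $|e|^2\lesssim m$, all the statistics involved are Lipschitz in $\xi$ with constants polynomial in $m$. This extends the bounds from the net.

*Step 2: the marginal likelihood.* Its ratio to the true likelihood is $e^{-\Psi/2}$, where
$$\Psi=V_\sigma+L+B+2F^\top Re-e^\top Se/\sigma^2,\qquad V_\sigma=m\log\frac{\sigma^2}{\sigma_0^2}+|e|^2(\sigma^{-2}-\sigma_0^{-2}).$$
By (4),
$$cm(\sigma-\sigma_0)^2-Ct\le V_\sigma\le Cm(\sigma-\sigma_0)^2+Ct,$$
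and so $\Psi\le C(\mathcal E+t)$.

Let $\Xi=\{\max_ja_j^s\le C_0t\}$, where $s$ is the number of nonzero bandwidths; the empty model is included. Then $\pi(\Xi^c)\le Ce^{-cC_0t}$, and (4) applies on $\Xi$. For large $C_0$, the assumed prior mass gives
$$\mathcal Z:=\int e^{-\Psi/2}d\pi\ge e^{-C_1t},$$
with $C_1$ independent of $C_0$. Fix $C_0$ so that $\pi(\Xi^c)\le e^{-(C_1+3)t}$. Since $Ee^{-\Psi/2}=1$, Markov's inequality shows that $\Xi^c$ has posterior mass at most $e^{-2t}$, outside an event of probability $e^{-t}$.

On $\Xi$, Lemma 2 gives $\operatorname{tr}S\lesssim\Phi+t$, and hence $L\lesssim\Phi+t$. By (2), $\operatorname{tr}S\lesssim t\ell^{\bar s/2}+\ell^{\bar s}=o(m)$. Therefore
$$|\sigma-\sigma_0|\operatorname{tr}S=o(1)\{m(\sigma-\sigma_0)^2+\Phi+t\}.$$
Now write
$$L-e^\top Se/\sigma^2=\Phi-(e^\top Se-\sigma_0^2\operatorname{tr}S)/\sigma^2-(\sigma_0^2/\sigma^2-1)\operatorname{tr}S.$$
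With (4), this yields $\Psi\ge c\mathcal E-Ct$ on $\Xi$. For large $C_2$, the set $\Xi_0=\Xi\cap\{\mathcal E\le C_2t\}$ thus has posterior mass at least $1-e^{-t}$.

*Step 3: the Hellinger distance.* Let $\Lambda_\theta$ be the log likelihood ratio and $\Pi$ the prior. Since $Ee^{\Lambda_\theta/2}\le e^{-m\psi^2(\theta)}$, we have $\int e^{\Lambda/2+m\psi^2}d\Pi\le e^t$ outside an event of probability $e^{-t}$. Let $\Pi'$ be the posterior conditioned on $\Xi_0$. Jensen's inequality gives
$$m\int\psi^2d\Pi'\le t+\log(2/\mathcal Z)+\tfrac12\int\Lambda\,d\Pi'.$$
Writing $f$ also for its vector of values, we have $2\Lambda\le-V_\sigma+2e^\top(f-F)/\sigma^2$. Given $\xi$, the posterior mean of the right side is $-V_\sigma+2e^\top Se/\sigma^2-2F^\top Re$, which is at most $Ct$ on $\Xi_0$. Hence $\int\psi^2d\Pi'\lesssim t/m$. The complement of $\Xi_0$ contributes at most $e^{-t}\le1/m$. ∎

*Proof of Theorem 1.* Put $N=m/\ell$ and $Q=m\epsilon(N)^2=\ell J_N^d$. Consider the $\xi$ with bandwidths as in Lemma 3 and $|\sigma-\sigma_0|\le m^{-1/2}$. They have prior mass at least $cq^{-d}m^{-1/2}e^{-Cb_N^d}$. By (2) and Lemma 3, they satisfy $\mathcal E_\xi\lesssim Q$ for every design. Proposition 1 therefore applies with
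$$t=C(Q+\log q)+16K^{-1}\log(1/\delta).$$
The densities are uniformly bounded, so $\|p_\theta-p_0\|_{\mathbb L}^2\lesssim\psi^2(\theta)$. Thus each $\Pi_k$ is within $u=C\sqrt{t/m}$ of $\delta_0$, except with probability $Ce^{-t}$.

We finish with the majority argument of Minsker (2015). By independence, more than $K/8$ subsets fail with probability at most $2^K(Ce^{-t})^{K/8}\le e^{-Kt/16}\le\delta$. Otherwise, even after $K/8$ replacements, at least $3K/4$ inputs are within $u$ of $\delta_0$. With $x=\|\hat\Pi-\delta_0\|_{\mathcal F}$, comparing the objective (1) at $\hat\Pi$ and at $\delta_0$ gives
$$0\ge\tfrac34(x-2u)-\tfrac14x.$$
Hence $x\le3u$. ∎

## B Proof of Theorem 2

We test predictive densities against $\chi(z,y)=u(z)\,ye^{-y^2/2}$, for a function $u$ with $\|u\|_2\le1$. Then $\|\chi\|_{\mathbb L}\lesssim1$, and
$$\langle\chi,p_\theta\rangle=\int u(z)\,\Omega_\sigma(h(z))\,dz,\qquad\Omega_\sigma(x)=c_\sigma xe^{-x^2/(2+2\sigma^2)},\tag{5}$$
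where $c_\sigma=(1+\sigma^2)^{-3/2}$. Uniformly in $\sigma$, the function $\Omega_\sigma$ is bounded, Lipschitz, and equal to $c_\sigma x+O(x^2)$.

*Proof of (ii).* Fix $g\in\mathcal B$ that depends nontrivially on $z_1$, and put $h_0=c\sqrt{\log q/m}\,g$. Testing with $u$ proportional to $g-\int g\,dz_1$ gives $\Delta_1\gtrsim\sqrt{\log q/m}$. Comparing with $h=0$ gives the reverse bound.

Under $h=0$ the exposures are exchangeable, so $E\,\Pi_k(1\in\eta)\le\bar s/q$. The likelihood ratio of $h_0$ to $0$ on one subset has second moment at most $\exp(m\|h_0\|_\infty^2/\sigma_0^2)$, which is at most $q^{1/2}$ for small $c$. By the Cauchy–Schwarz inequality, $E_{h_0}\Pi_k(1\in\eta)\lesssim q^{-1/4}$. With probability $1-O(Kq^{-1/8})\to1$, every $\Pi_k$ therefore gives $\{1\in\eta\}$ mass at most $q^{-1/8}$. So does their mixture $\hat\Pi$. ∎

On the same event, since $q$ exceeds every power of $m$,
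$$\|\hat\Pi-\delta_0\|_{\mathcal F}\ge\Delta_1-Cq^{-1/8}\gtrsim\sqrt{\log q/m}.\tag{6}$$

*Proof of (i).* Write $J_*=J_{m/\ell}$, $\epsilon=\epsilon(m/\ell)$ and $Q=m\epsilon^2=\ell J_*^d$. Note that $Q/\ell\to\infty$. For a small constant $c_1$, define
$$a_*=\begin{cases}c_1J_*/\sqrt\ell&\text{for }C^\alpha\text{ and for }r\le1,\\ \ell^{-1/c_1}&\text{for }r>1.\end{cases}$$
Let $\mathcal V=\mathcal V_{a_*}$ be given by Lemma 1 with $H=2$, and put $\nu=\dim\mathcal V$. By the formula for $J$, we can make $\nu/J_*$ smaller than any given constant by taking $c_1$ small.

*Step 1: a signal that small bandwidths cannot fit.* We construct functions $g_1,u_1$ on $[0,1]$, bounded by a power of $\ell$, such that
$$\|g_1\|_2=1,\qquad\|u_1\|_2\le1,\qquad u_1\perp\mathcal V,\qquad\langle u_1,g_1\rangle\ge\tfrac12.$$
We also require that $g=\prod_{j\le d}g_1(z_j)$ has norm $O(1/\epsilon)$ in the given class.

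In the Hölder case, the squared norms of the projections onto $\mathcal V$ of $\sqrt2\cos(\pi iz)$, $1\le i\le2\nu$, sum to at most $\nu$. Let $g_1$ be one of these functions whose projection has squared norm at most $1/2$, and let $u_1$ be its residual. Then $\|u_1\|_\infty\lesssim\ell$ by Fact 3, and $\|g\|_{C^\alpha}\lesssim J_*^\alpha=1/\epsilon$.

In the analytic case, let $\vartheta=\pi$ if $r\le1$ and $\vartheta=1/\nu$ if $r>1$. The functions
$$\frac{\sin z}z\,P(\cos\vartheta z),\qquad\deg P\le\nu,\tag{7}$$
form a space of dimension $\nu+1$. Take $g_1=u_1$ to be a unit vector in it that is orthogonal to $\mathcal V$.

On $[0,1]$, the function $\cos\vartheta z$ covers an interval of length $\gtrsim\vartheta^2$ at speed at most $\vartheta^2$. Fact 3 thus bounds $|P(\cos\vartheta z)|$ by $C\nu$ on $[0,1]$. On all of $\mathbb R$, the bound is $C\nu$ if $r\le1$ and $C\nu(C\nu^2)^\nu$ if $r>1$. The spectrum of $g$ lies in $\{|\omega|\le\sqrt d(\nu\vartheta+1)\}$. By Plancherel's theorem, the class norm of $g$ is at most a constant times
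$$\exp\{\tfrac\gamma2d^{r/2}(\nu\vartheta+1)^r\}\sup_{[-1,1]}|P|^d.$$
For small $c_1$ this is at most $m^{1/4}=o(1/\epsilon)$ in both cases. We now fix $c_1$.

*Step 2: large bandwidths are costly.* We show that for some $c_2>0$, outside an event of probability smaller than any power of $1/m$,
$$\min_{j\le d}a_j\ge a_*\quad\Longrightarrow\quad L_\xi\ge c_2Q.\tag{8}$$
Let $U_\omega=\operatorname{diag}(e^{i\omega^\top Z_i})$. If $a\ge a'$ coordinatewise, then $\Gamma_a$ is an average of the matrices $U_\omega\Gamma_{a'}U_\omega^*$. By concavity of $\log\det$, $L_\xi$ is therefore nondecreasing in each $a_j$. It suffices to consider $a_j=a_*1\{j\le d\}$.

For $C^\alpha$ and for $r\le1$, let $\nu'=\lfloor ca_*\sqrt\ell\rfloor\asymp J_*$. There is $\tau>0$ with $J_*^d\le m^{1-2\tau}$. For small $c$, the spectral density is then at least $m^{\tau-1}$ on $[0,2\pi\nu']^d$. Let $A$ have entries $e^{2\pi iv^\top Z_l}$, for $l\le m$ and $v\in\{0,\dots,\nu'-1\}^d$. Then
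$$\Gamma_a\succeq m^{\tau-1}\int_{[0,2\pi]^d}U_\omega AA^*U_\omega^*\,d\omega.$$
Fact 2 gives $A^*A\succeq(m/2)I$. By concavity again, $L_\xi\ge\nu'^d\log(1+cm^\tau)\gtrsim Q$.

For $r>1$, let $\nu'=\lfloor c\ell/\log\ell\rfloor$. In the expansion
$$k_a(z,z')=e^{-a_*^2(|z|^2+|z'|^2)}\sum_v\frac{(2a_*^2)^{|v|}}{v!}z^vz'^v,\qquad z,z'\in[0,1]^d,$$
keep the terms with $v\in\{0,\dots,\nu'-1\}^d$. For small $c$, their coefficients are at least $(a_*^2/\nu')^{d\nu'}\ge m^{-1/4}$. The population Gram matrix of these monomials is a tensor power of the Hilbert matrix, so its eigenvalues are at least $e^{-C\nu'}\ge m^{-1/4}$. By Facts 2 and 3, $\Gamma_a$ has $\nu'^d$ eigenvalues of size $\gtrsim m^{1/2}$. Again $L_\xi\gtrsim Q$, which proves (8).

*Step 3: the posterior chooses a small bandwidth.* Let $h_0=c_3\epsilon g$, which belongs to $\mathcal B$ for small $c_3$. Suppose first that $\log q\le c_3^2Q$.

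By Hoeffding's inequality, $|F|^2\le2c_3^2Q$ on every subset with probability tending to one. Then $B_\xi\lesssim c_3^2Q$ for all $\xi$. The set where $\max_ja_j\le1/m$ and $|\sigma-\sigma_0|\le m^{-1/2}$ has prior mass at least $m^{-C}$, and $L_\xi\lesssim\ell$ on it. Proposition 1 thus applies with $t=Cc_3^2Q$, where $C$ does not depend on $c_3$.

Fix $c_3$ so small that the bound on $\mathcal E_\xi$ in that proposition is below $c_2Q$. Since $Ke^{-t}\to0$, (8) shows that with probability tending to one, for every $k$,
$$\Pi_k\Big(\min_{j\le d}a_j\ge a_*\Big)\le\frac1m,\qquad\int\psi^2d\Pi_k\lesssim\epsilon^2,\qquad|Y|^2\lesssim m.\tag{9}$$

*Step 4: the predictive density misses the signal.* Take $u=\prod_{j\le d}u_1(z_j)$ in (5). Suppose $a_j<a_*$ for some $j\le d$. By Lemma 1, $h=P+\rho$, where $P$ belongs to $\mathcal V$ as a function of $z_j$. Given $\xi$ and the data, the second moment of $\rho(z)$ is at most $(1+Y^\top RY)$ times its prior variance. It is therefore $O(m^{-3})$.

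Fix the other coordinates, and let $\mathcal I$ be one of the subintervals that define $\mathcal V$. We claim that
$$\Big|\int_{\mathcal I}u_1\Omega_\sigma(P)\,dz_j\Big|\lesssim\|u_1\|_\infty\,\ell^2\int_{\mathcal I}\min(P^2,1)\,dz_j.$$
If $|P|\le1$ on $\mathcal I$, this follows from $\int_{\mathcal I}u_1P=0$ and $\Omega_\sigma(x)=c_\sigma x+O(x^2)$. Otherwise Fact 3 gives $|P|\ge1/2$ on a fraction $\gtrsim\ell^{-2}$ of $\mathcal I$, and the claim follows because $\Omega_\sigma$ is bounded.

The formula for the Gaussian affinity gives $\int\min\{(h-h_0)^2,1\}\lesssim\psi^2$. Hence
$$\int\min(P^2,1)\lesssim\psi^2+\|h_0\|_2^2+\|\rho\|_2^2.$$
Sum the claim over $\mathcal I$, integrate over the other coordinates and the posterior, and use (9) and the Lipschitz property of $\Omega_\sigma$. Uniformly in $k$,
$$\Big|\Big\langle\chi,\int p_\theta\,d\Pi_k\Big\rangle\Big|\lesssim\ell^C\epsilon^2+1/m=o(\epsilon).$$
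The same bound holds for the mixture $\hat\Pi$. In contrast, $\langle\chi,p_0\rangle\ge2^{-d}c_{\sigma_0}c_3\epsilon-O(\ell^C\epsilon^2)$. Thus $\|\hat\Pi-\delta_0\|_{\mathcal F}\gtrsim\epsilon$, which proves (i) when $\log q\le c_3^2Q$.

If $\log q>c_3^2Q$, then $q$ is unbounded, so the prior is the slab-and-spike prior. In this case $\log q/\ell\to\infty$ and $\epsilon\lesssim\sqrt{\log q/m}$, and (6) proves (i). ∎

*The minimax benchmark.* On uniformly bounded functions with a common $\sigma$, we have $\|p_\theta-p_{\theta'}\|_{\mathbb L}\asymp\|f-f'\|_2$. The usual $L^2$ lower bound constructions therefore apply.

For Hölder balls, the bound $\epsilon(n)$ is due to Stone (1982). The selection term follows from Fano's inequality, by placing one scaled function on $\lfloor q/d\rfloor$ disjoint supports; compare Yang and Tokdar (2015).

For analytic balls, use the $d$-fold tensor power of (7), with $\nu$ a small multiple of $J_n$. Applying the bounds of Step 1 in each coordinate shows that its unit vectors have class norm at most $n^{1/4}$ and are $O(\nu^d)$ on the cube. Thus $\mathcal B$ contains a uniformly bounded $L^2$ ball of radius $\epsilon(n)$ and dimension $\asymp J_n^d$, and Fano's inequality gives the bound $\epsilon(n)$. For earlier work on such classes see Ibragimov (1998).

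## C Proof of Theorem 3

We first show that the geometric median averages out Gaussian noise. The curvature argument follows Minsker and Strawn (2023).

**Lemma 4.** *For each $n$, let $\zeta_1,\dots,\zeta_K$ be independent centered Gaussian elements of a separable Hilbert space. Suppose that their covariances satisfy $\operatorname{tr}\mathcal C_k\asymp\varsigma^2$ and $\|\mathcal C_k\|=o(\varsigma^2)$, uniformly in $k$. Let $x_k$ be random elements with $\max_k\|x_k-\zeta_k\|\le\rho$ with probability tending to one. Then any geometric median $\hat x$ of the $x_k$ satisfies $\|\hat x\|=O_P(\varsigma/\sqrt K+\rho)$.*

*Proof.* Eventually $\|\mathcal C_k\|\le\operatorname{tr}\mathcal C_k/6$. Concavity of the logarithm then gives $Ee^{-y\|\zeta_k\|^2}\le(1+y\operatorname{tr}\mathcal C_k/3)^{-3}$ for $y\ge0$. Integrating against $y\,dy$ yields $E\|\zeta_k\|^{-4}\lesssim\varsigma^{-4}$.

The vectors $w_k=\zeta_k/\|\zeta_k\|$ are independent and centered. By the Cauchy–Schwarz inequality, $E\langle w_k,w_l\rangle^2=o(1)$ uniformly for $k\ne l$.

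Let $v_k=x_k/\|x_k\|$, choosing any unit vector if $x_k=0$. Then $\|v_k-w_k\|\le2\rho/\|\zeta_k\|$. Put $\tau=K^{-1/2}+\rho/\varsigma$ and $\bar v=K^{-1}\sum_kv_k$. Computing second moments for the averages of $w_k$ and $w_k\otimes w_k$, the latter in Hilbert–Schmidt norm, gives
$$\|\bar v\|=O_P(\tau),\qquad\Big\|K^{-1}\sum_kv_k\otimes v_k\Big\|=O_P(\tau)+o_P(1).$$
Also $\mu:=K^{-1}\sum_k\|x_k\|=O_P(\varsigma+\rho)$, and comparing the objective at $\hat x$ and at $0$ gives $\|\hat x\|\le2\mu$. This suffices when $\tau$ is bounded below.

When $\tau$ is small, the operator norm above is at most $1/8$ with probability close to one. We use the elementary inequality
$$\|x_k-\hat x\|\ge\|x_k\|-\langle v_k,\hat x\rangle+\frac{\|\hat x\|^2-\langle v_k,\hat x\rangle^2}{2(\|x_k\|+\|\hat x\|)}.$$
At least half of the indices satisfy both $\|x_k\|\le4\mu$ and $\langle v_k,\hat x\rangle^2\le\|\hat x\|^2/2$. Averaging over $k$ and using minimality gives
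$$0\ge-\|\bar v\|\|\hat x\|+\|\hat x\|^2/(48\mu).$$
Hence $\|\hat x\|\le48\mu\|\bar v\|=O_P(\varsigma\tau)$. ∎

*Proof of Theorem 3.* Write $\epsilon=\epsilon(n)$ and $D=J_n^d=n\epsilon^2$. The condition on $K$ says that $m\ge Dn^c$, so $\log n\asymp\ell$. Consider the candidate with $\eta=\eta_0$, $b\in[b_n,2b_n]$ and $|\sigma-\sigma_0|\le n^{-1/2}$. Let $\mathbb H$ be the RKHS of its inflated kernel, and let $S_k$ be the corresponding smoothing matrix on subset $k$.

*Step 1: comparison of norms.* Let $V$ consist of the functions $x^\top\beta+P(z_{\eta_0})$ with $P\in\mathcal V_b^{\otimes d}$. By Assumption 1, both $|\beta|$ and the Lebesgue $L^2$ norm of $P$ are $\lesssim\|x^\top\beta+P\|_2$. Fact 3 then gives $\|g\|_\infty^2\lesssim D\ell^d\|g\|_2^2$ on $V$.

Apply Fact 2, and Lemma 1 with $H$ large. With probability tending to one, on every subset and for all $g\in\mathbb H$,
$$\begin{gathered}\|g\|_2\lesssim\|g\|_m+n^{-2}\|g\|_{\mathbb H},\qquad\|g\|_m\lesssim\|g\|_2+n^{-2}\|g\|_{\mathbb H},\\ \|g\|_\infty\lesssim(D\ell^d)^{1/2}\|g\|_m+n^{-2}\|g\|_{\mathbb H}.\end{gathered}\tag{10}$$
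We condition on such a design. The proof of (2), with this $H$, also gives $\operatorname{tr}S_k\lesssim D$.

*Step 2: bias.* Write $\hat f_k=\bar f_k+\zeta_k$, where $\bar f_k$ is the fit to the noiseless responses. It minimizes $\|f\|_{\mathbb H}^2+m\|f-f_0\|_m^2/\sigma^2$. Lemma 3 provides $g$ with $\|g-f_0\|_\infty\lesssim\epsilon$ and $\|g\|_{\mathbb H}^2\lesssim D/K=m\epsilon^2$. Hence $\|\bar f_k-g\|_m\lesssim\epsilon$ and $\|\bar f_k-g\|_{\mathbb H}\lesssim\sqrt m\,\epsilon$. By (10), $\|\bar f_k-f_0\|_2\lesssim\epsilon$.

*Step 3: noise.* The $\zeta_k$ are independent centered Gaussian elements of $L^2(G)$. The fit to a response vector $y$ has empirical norm $|S_ky|/\sqrt m$ and $\mathbb H$ norm $O(|y|)$. By (10), the covariances satisfy $\|\mathcal C_k\|\lesssim1/m$. They also satisfy $\operatorname{tr}\mathcal C_k\asymp\operatorname{tr}S_k^2/m$, provided $\operatorname{tr}S_k^2$ is bounded below.

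We check that the quantities $\operatorname{tr}S_k^2$ diverge and are comparable. The nonzero eigenvalues of the $k$th Gram matrix are those of the quadratic form $m\|g\|_m^2$ on $\mathbb H$. Fix $\nu$ and $j\in\eta_0$, and consider the span of $e^{-|z_{\eta_0}|^2}z_j^i$, $0\le i<\nu$. It lies in the RKHS with unit bandwidth, whose spectral density is at most $b^d$ times the one with bandwidth $b$. On this span, therefore, $\|g\|_{\mathbb H}^2\le C_\nu b^d\|g\|_2^2$, and $b^d=o(m)$. By (10), at least $\nu$ eigenvalues diverge. Since $\nu$ is arbitrary, $\min_k\operatorname{tr}S_k^2\to\infty$.

By (10) and the min-max principle, the ordered eigenvalues of any two subsets satisfy $x_i^{(k)}\lesssim x_i^{(l)}+n^{-3}$. Thus $\operatorname{tr}S_k^2\asymp\operatorname{tr}S_1^2$. The conditions of Lemma 4 hold with $\varsigma^2=\operatorname{tr}S_1^2/m\lesssim D/m$, and so $\varsigma/\sqrt K\lesssim\epsilon$.

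Finally, (10) bounds the posterior variance:
$$v_k(w)=\sup\{g(w)^2:\|g\|_{\mathbb H}^2+m\|g\|_m^2/\sigma^2\le1\}\lesssim D\ell^d/m.$$

*Step 4: aggregation.* Under rule (b), Lemma 4 shows that the center is within $O_P(\epsilon)$ of $f_0$ in $L^2(G)$. The predictive density is normal with this center and variance $\sigma^2+K^{-2}\sum_kv_k=\sigma_0^2+O(\epsilon)$. Hence $\|\hat p-p_0\|_{\mathbb L}=O_P(\epsilon)$.

Under rule (a), the $k$th predictive density $\hat p_k$ is normal with mean $\hat f_k$ and variance $\sigma^2+v_k$. Taylor expansion in $L^2(dy)$ gives
$$\|\hat p_k-p_0+\zeta_k\phi_{\sigma_0}'(y-f_0)\|_{\mathbb L}\lesssim\|\bar f_k-f_0\|_2+|\sigma-\sigma_0|+\|v_k\|_\infty+\|\zeta_k\|_4^2.$$
The variance $v_k(w)$ is the Bayes risk of the linear predictor at $w$, so it dominates that predictor's noise variance at scale $\sigma$. Thus $\operatorname{Var}\zeta_k(w)\lesssim D\ell^d/m$, and $E\|\zeta_k\|_4^{2i}\le(CiD\ell^d/m)^i$ for $i\ge2$. Taking $i=\lceil2\log n\rceil$ shows that $\max_k\|\zeta_k\|_4^2\lesssim u_n$ with probability tending to one.

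The map $\zeta\mapsto-\zeta\phi'_{\sigma_0}(y-f_0)$ is a constant multiple of an isometry from $L^2(G)$ into $\mathbb L$. Lemma 4, with $\rho=C(\epsilon+u_n)$, gives $\|\hat p-p_0\|_{\mathbb L}=O_P(\epsilon+u_n)$.

*Step 5: selection.* Condition on the $K$ subsets. For any candidate, let $\mathcal R=\|\hat p-p_0\|_{\mathbb L}^2$. The difference between its validation summand and that of $p_0$ is bounded, has mean $\mathcal R$, and has second moment $\lesssim\mathcal R$. The constants depend only on the uniform bound on the densities.

Note that $\sum_\eta(eq)^{-|\eta|}\le2$, and put $\ell_\delta=\log\{4|\Sigma|(1+\log_2n)/\delta\}$. By Bernstein's inequality and a union bound, with probability $1-\delta$ every average difference is within
$$\mathcal R/2+C_*\{|\eta|\log(eq)+\ell_\delta\}/n$$
of its mean. Let $\hat{\mathcal R}$ refer to the selected candidate and $\mathcal R_*$ to the one studied above. Comparing their scores gives
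$$\frac{\hat{\mathcal R}}2+(\lambda-C_*)\frac{|\hat\eta|\log(eq)}n\le\frac{3\mathcal R_*}2+(\lambda+C_*)\frac{d\log(eq)}n+\frac{2C_*\ell_\delta}n.\tag{11}$$
Take $\lambda_0=(4\bar s+2)C_*$. Since $\log\log n=o(D)$, (11) and Step 4 prove the rate.

Under the additional conditions, $\hat{\mathcal R}=O_P(\log q/n)$. Omitting an active exposure $j$ would force $\hat{\mathcal R}\ge\Delta_j^2$, so $\hat\eta\supseteq\eta_0$ with probability tending to one. If $|\hat\eta|\ge d+1$, then (11) implies
$$\lambda\log(eq)\le3n\mathcal R_*+4C_*\ell_\delta.$$
For each fixed $\delta$ the right side is $o_P(\log q)$, so this event has probability at most $\delta+o(1)$. As $\delta$ is arbitrary, $P(\hat\eta=\eta_0)\to1$. ∎
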